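# Sharp Lipschitz thresholds for strong convergence of the split feasibility iteration without semi-compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. [Fixed Point Theory Appl. 2012:151] studied an iteration for the split feasibility problem with two uniformly Lipschitzian, demi-closed, total quasi-asymptotically nonexpansive mappings $S$ and $T$. They obtained strong convergence when $S$ is semi-compact. We ask when this hypothesis is necessary, if strong convergence is required for all choices of the other data. The answer depends on the uniform Lipschitz constant $L$ of $S$ and on its fixed point set. If that set is finite-dimensional and $S$ is uniformly asymptotically regular on bounded sets, semi-compactness is necessary for $L<\sqrt2$, and $\sqrt2$ is sharp. For infinite-dimensional compact convex sets the threshold drops to $1$. For each $L>1$, every such set is the fixed point set of a mapping, on a larger Hilbert space, that is not semi-compact and yet gives strong convergence for all data.

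## 1 Introduction

All Hilbert spaces below are real. We write $\to$ and $\rightharpoonup$ for norm and weak convergence, $F(G)$ for the set of fixed points of $G$, and $P_C$ for the metric projection onto $C$.

Let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $S$ and $T$ be self-mappings of $H_1$ and $H_2$. The split feasibility problem of Censor and Elfving [2], in the fixed point form of Censor and Segal [3] and Moudafi [4], asks for a point of

$$\Gamma=\{x\in F(S):Ax\in F(T)\}.\tag{1.1}$$

For total quasi-asymptotically nonexpansive mappings, Wang et al. [1] proposed the iteration

$$u_n=x_n+\gamma A^*(T^n-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nu_n,\tag{1.2}$$

where $\{\alpha_n\}\subset[0,1]$ and

$$0<\gamma<\|A\|^{-2},\qquad 0<\liminf\alpha_n\le\limsup\alpha_n<1.\tag{1.3}$$

Under the hypotheses recalled in Section 2, it converges weakly. It converges strongly if, in addition, $S$ is semi-compact.

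Methods of this type need not converge strongly in general. This is shown by the examples of Genel and Lindenstrauss [5] and Hundal [6], their consequences in [7, 8], and the recent constructions of Bauschke and Tung [9, 10]. Sufficient conditions of regularity type are given in [11]. Those counterexamples use specially designed operators. They do not say whether a *given* mapping $S$ that is not semi-compact can be completed to a counterexample.

We study that question for the mappings $S$ allowed in [1]. Say that $S$ *forces strong convergence* if (1.2) converges in norm for all other data allowed there, with no bound on the Lipschitz constant of $T$. Let $L$ be a uniform Lipschitz constant of $S$. We prove the following.

- If $F(S)$ is finite-dimensional, $S$ is uniformly asymptotically regular on bounded sets, and $L<\sqrt2$, then $S$ forces strong convergence only if it is semi-compact. This fails at $L=\sqrt2$, for every finite-dimensional fixed point set.
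- For every infinite-dimensional compact convex fixed point set, the same implication fails for every $L>1$.

The examples act on the sum of $\ell_2$ and a Hilbert space containing the prescribed set. Two easier cases complete the classification: the implication holds when $L=1$, and $S$ never forces strong convergence when $F(S)$ is not boundedly compact.

The reason for the thresholds is geometric. If (1.2) converges only weakly, it moves slowly through approximate fixed points of $S$. Failure of semi-compactness supplies such points, but not paths between them. In the finite-dimensional case we construct the paths when $L<\sqrt2$. An infinite-dimensional fixed point set, on the other hand, has room to record the position along a path, and weak convergence then stops the motion.

## 2 Preliminaries

**Definition 2.1** Let $G$ be a self-mapping of a Hilbert space $H$ with $F(G)\neq\emptyset$.

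(1) $G$ is *total quasi-asymptotically nonexpansive* if

$$\|G^nx-p\|^2\le\|x-p\|^2+\nu_n\zeta(\|x-p\|)+\mu_n\qquad(x\in H,\ p\in F(G),\ n\ge1),\tag{2.1}$$

where $\nu_n,\mu_n\ge0$ tend to zero and $\zeta$ is continuous and strictly increasing with $\zeta(0)=0$. It is *quasi-nonexpansive* if one can take $\nu_n=\mu_n=0$.

(2) $G$ is *uniformly $L$-Lipschitzian* if every $G^n$ is $L$-Lipschitz. We always take $L\ge1$.

(3) $G$ is *demi-closed* if $y_j\rightharpoonup y$ and $Gy_j-y_j\to0$ imply $Gy=y$. It is *semi-compact* if every bounded sequence with $Gy_j-y_j\to0$ has a norm convergent subsequence.

(4) $G$ is *uniformly asymptotically regular* (u.a.r.) if $G^{n+1}-G^n\to0$ uniformly on bounded sets.

**Definition 2.2** A mapping is *admissible* if it is uniformly Lipschitzian and demi-closed, and satisfies (2.1) with $\sum(\nu_n+\mu_n)<\infty$ and $\zeta(t)\le\zeta(M)+M^*t^2$ for some $M,M^*>0$. These are the hypotheses of [1, Theorem 3.1].

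An admissible $S:H_1\to H_1$ *forces strong convergence* if (1.2) converges in norm for every $H_2$ and $A$, every admissible $T$ with $\Gamma\ne\emptyset$, all parameters satisfying (1.3), and every $x_1$.

**Remark 2.3** (1) For a convex combination $z=\sum t_ip_i$ and any $y$,

$$\|y-z\|^2=\sum t_i\big(\|y-p_i\|^2-\|z-p_i\|^2\big).\tag{2.2}$$

If $G$ is admissible and $p_i\in F(G)$, this gives $G^nz\to z$. Hence $F(G)$ is closed and convex.

(2) A uniformly $L$-Lipschitzian mapping satisfies

$$\|G^nx-x\|\le nL\|Gx-x\|.\tag{2.3}$$

It is automatically u.a.r. if $\|Gx-p\|^2\le\|x-p\|^2-c\|Gx-x\|^2$ for all $x$, some $p$ and some $c>0$. Indeed, telescoping then gives $\|G^{n+1}x-G^nx\|\le L\|x-p\|/\sqrt{cn}$. This covers the uniformly Lipschitzian directed operators of [3] and relaxed quasi-nonexpansive operators of [4].

(3) All these notions are preserved by the change of variables $x\mapsto p+ax$ with $a>0$, accompanied by $y\mapsto Ap+ay$ in $H_2$.

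**Proposition 2.4** ([1], Theorem 3.1 and formulas (3.2), (3.16), (3.19) there) *Let $S,T$ be admissible, let $\Gamma\neq\emptyset$, and assume (1.3). Then $\{x_n\}$ and $\{u_n\}$ converge weakly to some $p\in\Gamma$, and*

$$\lim\|x_n-p\|=\lim\|u_n-p\|\ \text{ exists},\qquad u_{n+1}-u_n\to0,\qquad Su_n-u_n\to0.$$

*If $S$ is semi-compact, the convergence is strong.*

Our first lemma builds a mapping $T$ that steers the iteration along a prescribed sequence. It uses the theorem of Nowak and Benyamini–Sternfeld (see [12]) that there is a Lipschitz retraction $\pi$ of the closed unit ball of $\ell_2$ onto the unit sphere.

**Lemma 2.5** *Let $S:H\to H$ satisfy $S0=0$. Let $g_i\rightharpoonup0$, and let $\{\delta_i\}$ be positive and nonincreasing. Suppose that*

$$\inf\|g_i\|>0,\quad \|g_{i+1}-g_i\|\le\delta_i,\quad \frac{\|g_i\|-\|g_{i+1}\|}{\delta_i^2}\to\infty,\quad \max_{n\le i}\|S^ng_i-g_i\|\le\delta_i^2.\tag{2.4}$$

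*Put $H_2=H\oplus\ell_2$ and $Ax=(x,0)$. For all $\gamma\in(0,1)$ and $\{\alpha_n\}\subset[0,1]$ there are a point $x_1$ and an admissible quasi-nonexpansive $T$ with $F(T)=\{0\}$ such that $x_n\rightharpoonup0$ but $x_n\not\to0$.*

*Proof* Put $\rho=\inf\|g_i\|$, $\ell=1+24/\gamma$ and $c=(\ell+1)^2$. Choose $K$ with $\rho(K-1)/2-1\ge18c/\gamma$. By (2.4), $\delta_i\to0$. After discarding finitely many terms, we have $\delta_i\le\min\{1/4,\rho/2\}$ and $\|g_i\|-\|g_{i+1}\|\ge K\delta_i^2$ for all $i$.

(1) We first remove loops. Since $\liminf_j\|g_j-g_i\|\ge\rho>\delta_i$, we can define

$$i_1=1,\qquad i_{n+1}=1+\max\{j\ge i_n:\|g_j-g_{i_n}\|<\delta_{i_n}\}.$$

For $f_n=g_{i_n}$ and $\varepsilon_n=\delta_{i_n}$ we obtain

$$\|f_{n+1}-f_n\|\le2\varepsilon_n,\qquad \|f_m-f_n\|\ge\varepsilon_n\ \ (m>n),\qquad \|f_n\|-\|f_{n+1}\|\ge K\varepsilon_n^2.$$

Set

$$x_1=f_1,\qquad x_{n+1}=(1-\alpha_n)f_{n+1}+\alpha_nS^nf_{n+1},\qquad d_n=(f_{n+1}-x_n)/\gamma.$$

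Then $\|x_n-f_n\|\le\varepsilon_n^2$, so $x_n\rightharpoonup0$, $\|x_n\|\ge\rho/2$ and $0<\gamma\|d_n\|\le3\varepsilon_n$. The open balls with centres $x_n$ and radii $\varepsilon_n/4$ are disjoint. For $x$ in the $n$th ball,

$$\gamma\langle x,d_n\rangle\le\|x_n\|(\|f_{n+1}\|-\|x_n\|)+\varepsilon_n^2\le-18c\,\varepsilon_n^2/\gamma.$$

Thus $\langle x,d_n\rangle\le-2c\|d_n\|^2$ on that ball.

(2) Next we extend the vectors $d_n$ to a field. With $B$ the closed unit ball of $H$, let $d=d'+d''$, where

$$d'(x)=\sum_n\Big(1-\frac{4\|x-x_n\|}{\varepsilon_n}\Big)_+d_n,\qquad d''(x)=-\frac1{2c}\min\{1,\inf_n\|x-x_n\|\}\,P_Bx.$$

Then $d$ is $\ell$-Lipschitz, $d(x_n)=d_n$, and

$$\langle x,d(x)\rangle\le-2c\big(\|d'(x)\|^2+\|d''(x)\|^2\big)\le-c\|d(x)\|^2.\tag{2.5}$$

Moreover,

$$y_j\rightharpoonup y\ \text{ and }\ d(y_j)\to0\quad\Longrightarrow\quad y=0.\tag{2.6}$$

Indeed, (2.5) gives $d'(y_j)\to0$ and $d''(y_j)\to0$. If $y\ne0$, the second limit gives $y_j-x_{n_j}\to0$ for suitable $n_j$. The first then gives $d_{n_j}\to0$. Hence $n_j\to\infty$ and $y=0$, a contradiction.

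(3) Finally we construct $T$. For $(v,w)\in H\oplus\ell_2$ put $s=(\|v\|-\|w\|)_+$. Let $h(v,w)=0$ if $s=0$, and otherwise let

$$h(v,w)=\Big(\frac{sv}{\|v\|},\ (\|v\|+\ell s)\,\pi\Big(\frac w{\|v\|}\Big)-w\Big).$$

This formula vanishes when $\|w\|=\|v\|\neq0$. So $h$ is positively homogeneous and Lipschitz near the unit sphere, and hence Lipschitz everywhere.

Define $R(x,w)=(x,w)+h(d(x),w)$. It moves $x$ by $s$, so it increases $\|d(x)\|$ by at most $\ell s$. Therefore $R$ is a Lipschitz retraction onto

$$Y=\{(x,w):\|w\|\ge\|d(x)\|\}.$$

For $v=d(x)$ and $s>0$, (2.5) gives

$$\|R(x,w)\|^2-\|(x,w)\|^2=\frac{2s\langle x,v\rangle}{\|v\|}+2(\ell+1)s\|v\|+\ell^2s^2\le0.$$

Let $U(x,w)=(x,-w)$ and $T=UR$. Since $UY=Y$, we have $T^n=U^nR$. So $T$ is uniformly Lipschitzian and does not increase norms.

Suppose that $z_j\rightharpoonup z$ and $Tz_j-z_j\to0$. Write $Tz_j=(y_j,w_j)\in Y$. Then $(0,2w_j)=Tz_j-T^2z_j\to0$, so $d(y_j)\to0$, and (2.6) gives $z=0$. Thus $F(T)=\{0\}$, and $T$ is admissible and quasi-nonexpansive.

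Since $A^*T^nAx=x+d(x)$ for every $n$, the sequence $\{x_n\}$ satisfies (1.2) with $u_n=f_{n+1}$. □

From now on we use families of points depending on indices $j<l$ and possibly on a parameter $t$. **The symbol $o(1)$ denotes a quantity tending to zero as $j\to\infty$, uniformly in $l$ and $t$.** Finitely many values of $j$ may always be ignored.

**Lemma 2.6** *Let $S:H\to H$ be uniformly $L$-Lipschitzian. Fix a bounded linear operator $P$ on $H$, constants $\rho,\Lambda>0$ and $1\le\lambda<\sqrt2$, and points $\sigma_j(r)\in H$ for $0<r\le\rho$. Suppose that for all $0<r'<r\le\rho$ and $m\ge1$ there are $\Lambda\lambda^m$-Lipschitz curves $\psi=\psi_{jl}:[0,1]\to H$ with*

$$\begin{gathered}\psi(0)=\sigma_j(r)+o(1),\qquad\psi(1)=\sigma_l(r')+o(1),\qquad\|S\psi(t)-\psi(t)\|=o(1),\\ \big|\|\psi(t)\|-(1-t)r-tr'\big|\le2^{1-m}+o(1),\qquad\|P\psi(t)\|\le2^{-m}+o(1).\end{gathered}\tag{2.7}$$

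*Then there are a positive nonincreasing sequence $\{\delta_i\}$ and points $g_i$ that satisfy (2.4) and $Pg_i\to0$. The points $g_i$ lie on curves $\psi_{jl}$ with $j\to\infty$ as $i\to\infty$.*

*Proof* Put $a_k=\rho/2+\rho2^{-k}$. For integers $m_k$ set

$$N_k=\big\lfloor(a_k-a_{k+1})2^{m_k}/12\big\rfloor,\qquad \Delta_k=\Lambda\lambda^{m_k}/N_k+2^{1-m_k}.$$

Since $\lambda^2<2$, we can choose $m_k$ increasing so fast that $N_k\ge1$, $\Delta_k$ decreases, and $2^{m_k}\Delta_k^2\to0$.

Next choose $j_1<j_2<\cdots$, and let $\psi_k$ be the curve $\psi_{j_kj_{k+1}}$ for $(r,r',m)=(a_k,a_{k+1},m_k)$. By taking $j_k$ large, we ensure that the $o(1)$ terms in (2.7) are at most $2^{-m_k}$ and that

$$L(N_1+\dots+N_k)\sup_t\|S\psi_k(t)-\psi_k(t)\|\le\Delta_k^2.$$

List the points $\psi_k(n/N_k)$, $0\le n<N_k$, block after block. Put $\delta_i=\Delta_k$ on the $k$th block.

The step from a point of block $k$ to its successor has length at most $\Delta_k$, even at the end of the block. It lowers the norm by at least

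$$(a_k-a_{k+1})/N_k-6\cdot2^{-m_k}\ge6\cdot2^{-m_k}.$$

The norms tend to $\rho/2$, and $Pg_i\to0$. The last condition in (2.4) follows from (2.3). □

## 3 Split feasibility problem without semi-compactness

We begin with the cases in which semi-compactness cannot be weakened.

**Theorem 3.1** *Let $S:H_1\to H_1$ be admissible and uniformly $L$-Lipschitzian, but not semi-compact. Assume one of the following:*

(I) *$F(S)$ is finite-dimensional, $S$ is u.a.r., and $L<\sqrt2$;*

(II) *$L=1$, or $F(S)$ is not boundedly compact.*

*Put $H_2=H_1\oplus\ell_2$ and $Ax=(x,0)$. For all parameters satisfying (1.3) there are a point $x_1$ and an admissible quasi-nonexpansive $T$ such that $\Gamma$ is a singleton and (1.2) does not converge strongly.*

*The proof of case* (I) Write $F=F(S)$, and let $V$ be the linear span of $F-F$. Put

$$\omega=\frac1{40},\qquad\rho=\frac12\Big(1-\frac L{\sqrt2}\Big),\qquad\varepsilon=\omega\rho.$$

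Given a family $x$ with $\|Sx-x\|=o(1)$, (2.3) lets us choose $N_j\to\infty$ so slowly that $R_j=S^{N_j}$ satisfies $R_jx=x+o(1)$. We call such $R_j$ *adapted* to $x$. They are $L$-Lipschitz. For bounded families $z\in H_1$ and $f\in F$, the u.a.r. property and (2.1) give

$$\|SR_jz-R_jz\|=o(1),\qquad\|R_jz-f\|^2\le\|z-f\|^2+o(1).\tag{3.1}$$

(1) First we find approximate fixed points whose weak limit lies deep inside $F$.

Call $\{y_j\}$ a *witness*, with limit $q$ and radius $a$, if

$$Sy_j-y_j\to0,\qquad y_j\rightharpoonup q,\qquad\|y_j-q\|\to a>0.$$

Witnesses exist because $S$ is not semi-compact. Their limits lie in $F$ by demi-closedness. For $f\in F$, let $\operatorname{dep}f$ be the supremum of the radii of balls in $f+V$ that are centred at $f$ and contained in $F$. We claim that some witness has $\operatorname{dep}q>a/\varepsilon$.

If $F$ is affine, then $\operatorname{dep}=\infty$ and there is nothing to prove. Otherwise $\operatorname{dep}$ is finite, concave and somewhere positive. For a witness and a point $f$ of positive depth, put

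$$\Delta=\lim\|y_j-f\|=(a^2+\|q-f\|^2)^{1/2}.$$

Let $\theta$ be the infimum of $\Delta/\operatorname{dep}f$ over all such pairs, and put $\eta=1/(2L)$.

If $a<\eta\Delta$, replace $f$ by $q+s(f-q)$, with $s\in(0,1)$ chosen so that $a=\eta\Delta$ afterwards. The new $\Delta$ is $s\|f-q\|/\sqrt{1-\eta^2}$, and the new depth is at least $s\operatorname{dep}f$. So we can arrange $a\ge\eta\Delta$ at the cost of a factor $(1-\eta^2)^{-1/2}$ in the ratio.

Now take $R_j$ adapted to $\{y_j\}$ and put $y_j'=R_j(y_j+\eta^2(f-y_j))$. Then

$$\limsup\|y_j'-y_j\|\le L\eta^2\Delta\le a/2,\qquad\limsup\|y_j'-f\|\le(1-\eta^2)\Delta.$$

Since $\liminf\|y_j-y\|\ge a$ for every $y$, the first inequality shows that $\{y_j'\}$ has no convergent subsequence. By (3.1), one of its subsequences is a witness. The second inequality now gives $\theta\le\sqrt{1-\eta^2}\,\theta$, so $\theta=0$. The claim follows, because $a\le\Delta$ and $\operatorname{dep}q\ge\operatorname{dep}f-\Delta$.

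Normalize this witness so that $q=0$ and $a=1$. Let $P$ be the orthogonal projection onto $V$, and write $|x|=\|x-Px\|$. Since $P$ has finite rank, $Py_j\to0$. After a perturbation of size $o(1)$ and passage to a subsequence, we may assume that

$$y_j\in V^\perp,\qquad\|y_j\|=1,\qquad\langle y_j,y_l\rangle=o(1).$$

The set $F$ contains the ball of radius $1/\varepsilon$ in $V$. Apply (3.1) with $f$ of norm $1/\varepsilon$ opposite to $PR_jz$, or with $f=0$ if $PR_jz=0$. For bounded families $z\in V^\perp$, this gives

$$\|PR_jz\|\le\frac\varepsilon2\big(\|z\|^2-\|R_jz\|^2\big)+o(1)\le\varepsilon\|z\|\big(\|z\|-\|R_jz\|\big)+o(1).\tag{3.2}$$

(2) Next we show how to lower an approximate fixed point towards a prescribed level.

Call a family of pairs $(x,r)$, with $r\ge0$, *good* if

$$\|Sx-x\|=o(1),\qquad|x|\le1+o(1),\qquad\|Px\|\le\omega(|x|-r)+o(1).$$

Put $e=(|x|-r)_+$, so that $|x|=r+e+o(1)$. Let $B_r$ be the closed ball of radius $r$ about $0$. With $R_j$ adapted to $x$, define

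$$z=\tfrac12(I+P_{B_r})(x-Px),\qquad x^+=R_jz.$$

We claim that $(x^+,r)$ is good and that

$$\|x^+-x\|\le\tfrac34e+o(1),\qquad r+\tfrac14e-o(1)\le|x^+|\le r+\tfrac12e+o(1).\tag{3.3}$$

We have $\|z-x\|\le(\frac12+\omega)e+o(1)$ and $L(\frac12+\omega)<\frac34$. This gives the first inequality, and hence the lower bound on $|x^+|$. The upper bound follows from (3.1) with $f=0$, since $\|z\|=r+e/2+o(1)$. Finally, (3.2) gives

$$\|Px^+\|\le\varepsilon e/4+o(1)\le\omega(|x^+|-r)+o(1).$$

Together with (3.1), this proves the claim.

(3) We construct $2$-Lipschitz curves $\sigma_j:[0,1]\to H_1$ with $\sigma_j(1)=y_j$ and, uniformly in $r$,

$$\|S\sigma_j(r)-\sigma_j(r)\|=o(1),\qquad P\sigma_j(r)=o(1),\qquad|\sigma_j(r)|=r+o(1).\tag{3.4}$$

Fix $h\in(0,1)$ and put $x^0=y_j$. Apply step (2) $\lceil3/h\rceil$ times, letting $x^{i+1}=(x^i)^+$ with level $r^i=(|x^i|-h)_+$. Each family $(x^i,r^i)$ is good. This is clear for $i=0$, and for $i\geq1$ step (2) gives

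$$\|Px^i\|\le\omega(|x^i|-r^{i-1})+o(1)\le\omega\min\{|x^i|,h\}+o(1).$$

For large $j$, and as long as $|x^i|\ge h$, (3.3) gives

$$\|x^{i+1}-x^i\|\le0.8h,\qquad|x^{i+1}|\le|x^i|-0.4h.$$

Stop at the first $i$ with $|x^i|<h$. Define $\sigma_j(|x^i|)=x^i$ at the points obtained, interpolate affinely, and extend by a constant down to $r=0$. This curve is $2$-Lipschitz and satisfies (3.4) with errors $O(h)+o(1)$. Letting $h=h_j\to0$ sufficiently slowly gives (3.4).

(4) We now construct the curves of Lemma 2.6.

With $R_j$ adapted to $\{y_l:l\ge j\}$, let

$$\tau(t)=R_j\big((1-t)y_j+ty_l\big)+(1-t)(y_j-R_jy_j)+t(y_l-R_jy_l).$$

This is a $3$-Lipschitz curve from $y_j$ to $y_l$. Each of its points is within $L/\sqrt2+o(1)$ of an endpoint. Together with (3.1) and (3.2), this gives

$$\|S\tau-\tau\|=o(1),\qquad2\rho-o(1)\le|\tau|\le1+o(1),\qquad\|P\tau\|\le\varepsilon/2+o(1).\tag{3.5}$$

Fix $0<r'<r\le\rho$ and put $r(t)=(1-t)r+tr'$. Let $\phi_0:[0,1]\to H_1$ follow three arcs, each affinely reparametrized over a third of the interval: $\sigma_j$ from $r$ up to $1$, then $\tau$, then $\sigma_l$ from $1$ down to $r'$. This curve is $9$-Lipschitz.

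The family $(\phi_0(t),r(t))$ is good. On the outer thirds this follows from (3.4), because the parameter of $\sigma_j$ or $\sigma_l$ is at least $r(t)$. On the middle third it follows from (3.5) and $\varepsilon=\omega\rho$. Also, $e=o(1)$ at $t=0$ and $t=1$.

Define $\phi_{m+1}(t)=\phi_m(t)^+$, with level $r(t)$ and with $R_j$ adapted to the whole family $\phi_m$. The point $z$ in step (2) depends nonexpansively on each of $x$ and $r$. Hence

$$\operatorname{Lip}\phi_{m+1}\le L(\operatorname{Lip}\phi_m+1),\qquad\operatorname{Lip}\phi_m\le(9+m)L^m.$$

By (3.3), for each fixed $m$ the endpoints move by $o(1)$, and

$$r(t)-o(1)\le|\phi_m(t)|\le r(t)+2^{-m}+o(1),\qquad\|P\phi_m(t)\|\le\omega2^{-m}+o(1).$$

So $\psi=\phi_m$ satisfies (2.7). It is $\Lambda\lambda^m$-Lipschitz for any fixed $\lambda\in(L,\sqrt2)$, with $\Lambda$ depending only on $L$ and $\lambda$.

(5) Lemma 2.6 gives a bounded sequence $\{g_i\}$ with (2.4) and $Pg_i\to0$. Since $Sg_i-g_i\to0$, every weak cluster point of it lies in $F\cap\ker P=\{0\}$. Hence $g_i\rightharpoonup0$, and Lemma 2.5 completes the proof. □

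*The proof of case* (II) Take a witness, as defined in step (1). Choose it inside $F(S)$ if that set is not boundedly compact. Normalize it so that $y_j\rightharpoonup0$, $\|y_j\|\to1$ and $\langle y_j,y_l\rangle=o(1)$.

Then $\|Sz-z\|=o(1)$ uniformly on $\operatorname{conv}\{0,y_j,y_l\}$. If the witness lies in $F(S)$, this holds by convexity. If $L=1$, it follows from (2.2) with $y=Sz$.

For $0<r'<r\le1/2$, put

$$z(t)=(1-t)y_j+ty_l,\qquad\psi(t)=\big((1-t)r+tr'\big)\frac{z(t)}{\|z(t)\|}.$$

Since $\|z(t)\|\ge1/\sqrt2-o(1)$, these curves lie in the triangles above and are $3$-Lipschitz. They satisfy (2.7) with $P=0$ and $\sigma_j(r)=ry_j/\|y_j\|$. The sequence given by Lemma 2.6 is weakly null because $\{y_j\}$ is. Lemma 2.5 now applies. □

The next theorem shows that both bounds on $L$ are sharp.

**Theorem 3.2** *Let $C$ be a nonempty closed convex subset of a Hilbert space $H_0$. Assume one of the following:*

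(I) *$C$ is finite-dimensional and $L\ge\sqrt2$;*

(II) *$C$ is compact and infinite-dimensional, and $L>1$.*

*Then there is a mapping $S$ of $H_1=H_0\oplus\ell_2$ into itself, with $F(S)=C\times\{0\}$, that forces strong convergence but is not semi-compact. It is admissible, quasi-nonexpansive, u.a.r. and uniformly $L$-Lipschitzian.*

*Proof* Write $w(k)$ for the coordinates of $w\in\ell_2$ and $e_k$ for the unit vectors. Let $D$ be the diagonal operator with $De_k=\frac k{k+1}e_k$. Then $I-D$ is injective, $De_k-e_k\to0$, and $\|D^{n+1}-D^n\|\le1/n$.

In both cases we construct a Lipschitz mapping $S$ that fixes $C\times\{0\}$ pointwise and has the following property:

$$Sx=(q,w)\quad\Longrightarrow\quad q\in C\ \text{ and the second component of }S^2x\text{ is }Dw.\tag{3.6}$$

Such a mapping is demi-closed, with $F(S)=C\times\{0\}$. Indeed, let $y_j\rightharpoonup y$ and $Sy_j-y_j\to0$. Then $Sy_j=(q_j,w_j)\rightharpoonup y$ and $(I-D)w_j\to0$, so $y\in C\times\{0\}$.

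Once $S$ is known to be admissible, consider any run of (1.2) as in Definition 2.2, with weak limit $p$. Write $Su_n=(q_n,w_n)$. By Proposition 2.4 and the bounded compactness of $C$,

$$\{q_n\}\text{ converges in norm},\quad w_n\rightharpoonup0,\quad w_{n+1}-w_n\to0,\quad\|w_n\|\to\varrho:=\lim\|x_n-p\|.\tag{3.7}$$

To show that $S$ forces strong convergence, we must exclude $\varrho>0$.

*The proof of case* (I) Define $J:\ell_2\to\ell_2$ by

$$(Jw)(k)=\Big(w(k)-\sup_{i\ne k}w(i)\Big)_+.$$

At most one coordinate of $Jw$ is nonzero. The supremum is nonnegative, so $\|Jw\|\le\|w\|$. The map $J$ is a retraction onto the union of the rays $[0,\infty)e_k$.

We check that $J$ is $\sqrt2$-Lipschitz. If $Jw$ and $Jw'$ lie on the same ray $[0,\infty)e_k$, then

$$\|Jw-Jw'\|\le|w(k)-w'(k)|+\sup_{i\ne k}|w(i)-w'(i)|\le\sqrt2\|w-w'\|.$$

If they are positive multiples of $e_k$ and $e_l$ with $k\neq l$, then

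$$\|Jw-Jw'\|\le\big(w(k)-w(l)\big)+\big(w'(l)-w'(k)\big)\le\sqrt2\|w-w'\|.$$

Put $S(q,w)=(P_Cq,DJw)$. Then $S^n(q,w)=(P_Cq,D^nJw)$. So $S$ satisfies (3.6) and is quasi-nonexpansive, u.a.r. and uniformly $\sqrt2$-Lipschitzian. The points $(q,e_k)$, with $q\in C$ fixed, show that it is not semi-compact.

In (3.7), each $w_n$ lies on one of the rays. If $\varrho>0$, then $w_{n+1}-w_n\to0$ makes this ray eventually constant. That contradicts $w_n\rightharpoonup0$. □

*The proof of case* (II) We may assume that $0\in C$ and $\operatorname{diam}C\le1$. Fix $0<\beta\le1/20$ with $1+80\beta\le L$, and put $\beta_n=\beta4^{-n}$.

(1) We first retract onto finite-dimensional parts of $C$. Using increasing finite nets of $C$, choose polytopes $K_1\subset K_2\subset\cdots$ with

$$0\in K_n\subset(1-\beta_n)C,\qquad\operatorname{dist}(f,K_n)\le2\beta_n\quad(f\in C).$$

For $t\in[0,1]$ set

$$s_n(t)=2\beta_n(2-2^{n+1}t)_+,\quad K_n(t)=\{q:\operatorname{dist}(q,K_n)\le s_n(t)\},\quad C(t)=C\cap\bigcap_nK_n(t).$$

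The sets $C(t)$ contain $0$ and shrink as $t$ increases. We have $C(0)=C$, and $C(t)\subset K_n$ when $t\ge2^{-n}$.

Let $Q_{n,t}$ be the metric projection onto $K_n(t)$. It moves $q$ along the segment towards $P_{K_n}q$, so it preserves every convex set containing $K_n$. It moves points of $C$ by at most $2\beta_n$. Hence the limit

$$\Pi_t=\lim_{N\to\infty}Q_{1,t}\cdots Q_{N,t}P_C$$

exists and is a nonexpansive retraction of $H_0$ onto $C(t)$. Moreover, $\Pi_0=P_C$ and

$$\|\Pi_tq-\Pi_{t'}q\|\le\sum_n|s_n(t)-s_n(t')|\le4\beta|t-t'|.\tag{3.8}$$

(2) Next we encode in $C$ the sizes of the coordinates of $w$. Let

$$W=\Big\{w\in\ell_2:w(k)\ge0,\ \sum_k w(k)\le1\Big\},$$

and let $\xi_m(w)$ be the $m$th largest coordinate of $w\in W$. Let $\{m(i)\}$ take every positive integer value infinitely often.

Since $C$ is infinite-dimensional, we can choose $z_i\in C$ and $v_i\in H_0$ such that $\langle z_i,v_i\rangle=1$ and $v_i$ is orthogonal to $K_i,z_1,\dots,z_{i-1}$. Choose $c_i>0$ decreasing so fast that

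$$\sum_{i\ge n}c_i\le\beta_n,\qquad\|v_i\|\sum_{j>i}c_j\le2^{-i}c_i.$$

Define

$$\Psi(w)=\sum_ic_i\big(\xi_{m(i)}(w)^2-2^{-i}\big)_+z_i.$$

Then $\Psi(0)=0$, and

$$\|\Psi(w)-\Psi(w')\|\le\beta\sup_k|w(k)^2-w'(k)^2|,\tag{3.9}$$

$$\big|c_i^{-1}\langle\Psi(w),v_i\rangle-\xi_{m(i)}(w)^2\big|\le2^{1-i}.\tag{3.10}$$

In particular, $\Psi$ is $2\beta$-Lipschitz on $W$ and $\|\Psi(w)\|\le\beta\|w\|^2$. We also have

$$C(t)+\Psi(w)\subset C\qquad\text{if }\|w\|^2\le t\le1.\tag{3.11}$$

This is clear for $t=0$. If $2^{-n}<t\le2^{1-n}$, the terms of $\Psi(w)$ with $i<n$ vanish. So $\Psi(w)\in\beta_nC$, while $C(t)\subset(1-\beta_n)C$.

(3) We now define $S$. For $x\in H_1$, let $(q,w)=P_{C\times W}x$ and put

$$t=\|w\|^2,\qquad a=q-\Psi(w),\qquad b=\Pi_ta,\qquad\delta=\|b-a\|.$$

By (3.8), $\delta\le6\beta$, so $20\beta\delta\le1$. Set

$$w'=(1-20\beta\delta)Dw,\qquad Sx=(b+\Psi(w'),w').$$

By (3.11), $Sx\in C\times W$. Since $b\in C(t)\subset C(\|w'\|^2)$, every later application of $S$ has the same $b$ and has $\delta=0$. Thus

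$$S^nx=\big(b+\Psi(w^{(n)}),w^{(n)}\big),\qquad w^{(n)}=(1-20\beta\delta)D^nw.\tag{3.12}$$

So $S$ fixes $C\times\{0\}$, satisfies (3.6), and is u.a.r. The points $(\Psi(e_k),e_k)$ have $a=b=0$ and show that $S$ is not semi-compact.

To bound the Lipschitz constants, take a second point $\bar x$, mark its data with bars, and put $\Delta=\|x-\bar x\|$. From (3.8) and (3.9) we get successively

$$\|a-\bar a\|\le\|q-\bar q\|+2\beta\Delta,\qquad\|b-\bar b\|\le\|q-\bar q\|+10\beta\Delta,\qquad|\delta-\bar\delta|\le3\Delta,$$

$$\|w^{(n)}-\bar w^{(n)}\|\le\|w-\bar w\|+60\beta\Delta\le4\Delta.$$

By (3.12), $\|S^nx-S^n\bar x\|\le(1+80\beta)\Delta\le L\Delta$.

To prove quasi-nonexpansiveness, fix $f\in C$ and put $f'=\Pi_tf$. Then $\|b-f'\|\le\|a-f'\|$ and $\|f'-f+\Psi(w)\|\le5\beta t$. Therefore

$$\|b+\Psi(w)-f\|^2-\|q-f\|^2=\|b-f'\|^2-\|a-f'\|^2+2\langle b-a,f'-f+\Psi(w)\rangle\le10\beta\delta t.$$

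Let $\kappa=\|w\|^2-\|w'\|^2$, so that $\kappa\ge20\beta\delta t$. Since $0\le w'\le w$ coordinatewise, (3.9) gives $\|\Psi(w')-\Psi(w)\|\le\beta\kappa$. Both $b+\Psi(w)$ and $b+\Psi(w')$ lie in $C$, whose diameter is at most $1$. Hence

$$\|b+\Psi(w')-f\|^2-\|q-f\|^2\le10\beta\delta t+2\beta\kappa\le\kappa.$$

Thus $\|Sx-(f,0)\|\le\|(q,w)-(f,0)\|\le\|x-(f,0)\|$. In particular, $S$ is admissible.

(4) Finally, suppose that $\varrho>0$ in (3.7). By construction, $q_n-\Psi(w_n)\in C(\|w_n\|^2)$. If $2^{-i}<\varrho^2$, this point lies in $K_i$ for all large $n$. So

$$\langle\Psi(w_n),v_i\rangle=\langle q_n,v_i\rangle$$

for all large $n$, and this sequence converges. Each $m$ equals $m(i)$ for arbitrarily large $i$. By (3.10), the limit $\bar\xi_m=\lim_n\xi_m(w_n)$ therefore exists for every $m$.

On $W$ we have $\xi_1(w)\ge\|w\|^2$ and $\xi_m(w)\le1/m$. So $\bar\xi_1>0$ and $\bar\xi_m\to0$. Choose $m$ and numbers $s,s'$ with

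$$\bar\xi_{m+1}<s<s'<\bar\xi_m.$$

For all large $n$, no coordinate of $w_n$ lies in $[s,s']$, some coordinate exceeds $s'$, and $\|w_{n+1}-w_n\|<s'-s$. A coordinate exceeding $s'$ at such a time exceeds it forever. This contradicts $w_n\rightharpoonup0$. □

**Theorem 3.3** *Let $C$ be a nonempty bounded closed convex subset of a Hilbert space $H_0$, and let $L\ge1$. The following are equivalent.*

(i) *Some admissible, u.a.r., uniformly $L$-Lipschitzian mapping of $H_0\oplus\ell_2$ has fixed point set $C\times\{0\}$ and forces strong convergence without being semi-compact.*

(ii) *Either $C$ is finite-dimensional and $L\ge\sqrt2$, or $C$ is compact and infinite-dimensional and $L>1$.*

*Proof* Theorem 3.2 gives (ii) ⇒ (i). If (ii) fails, one of the cases of Theorem 3.1 excludes (i). □

**Remark 3.4** Theorem 3.1 is a converse to [1, Theorem 3.1(II)] for each individual mapping that it covers. Theorem 3.2 shows that there is no such converse for the whole class of [1], however close $L$ is to $1$. Its mappings have approximate fixed points at distance $1$ from $F(S)$, so they are not boundedly regular in the sense of [11] either.

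Two questions remain open here. We do not determine the threshold for finite-dimensional fixed point sets without the u.a.r. assumption, nor the threshold for unbounded, boundedly compact sets of infinite dimension.

Three ingredients have precedents. Moving through a weakly null sequence by many small steps is the idea behind [5, 6], and Theorem 3.1(II) is a direct adaptation of it. Inequality (3.2) is the interior point estimate for Fejér monotone sequences (see [13]). Balancing geometric convergence against geometric growth of Lipschitz constants, as in step (4) of the proof of Theorem 3.1(I), is the device used to construct Hölder retractions onto fixed point sets (see [14]).

## References

1. Wang et al.: Split feasibility problems for total quasi-asymptotically nonexpansive mappings. Fixed Point Theory Appl. 2012, 151 (2012)
2. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms 8, 221–239 (1994)
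3. Censor, Y, Segal, A: The split common fixed point problem for directed operators. J. Convex Anal. 16, 587–600 (2009)
4. Moudafi, A: A note on the split common fixed-point problem for quasi-nonexpansive operators. Nonlinear Anal. 74, 4083–4087 (2011)
5. Genel, A, Lindenstrauss, J: An example concerning fixed points. Israel J. Math. 22, 81–86 (1975)
6. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. 57, 35–61 (2004)
7. Bauschke, HH, Matoušková, E, Reich, S: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. 56, 715–738 (2004)
8. Xu, HK: Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. Inverse Problems 26, 105018 (2010)
9. Bauschke, HH, Tung, TT: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
10. Bauschke, HH, Tung, TT: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)
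11. Cegielski, A, Reich, S, Zalas, R: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators. Optimization 69, 605–636 (2020)
12. Benyamini, Y, Sternfeld, Y: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Amer. Math. Soc. 88, 439–445 (1983)
13. Bauschke, HH, Borwein, JM: On projection algorithms for solving convex feasibility problems. SIAM Rev. 38, 367–426 (1996)
14. Wiśnicki, A: Hölder continuous retractions and amenable semigroups of uniformly Lipschitzian mappings in Hilbert spaces. Topol. Methods Nonlinear Anal. 43, 89–96 (2014)
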